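# A low complexity formula for the convergence rate of push-sum algorithms on large transitive networks of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the almost sure convergence rate of push-sum on vertex-transitive networks of bounded degree, directed or not, up to an additive error that vanishes as the network grows. We assume that the agents act independently, that their messages have a non-degenerate covariance, and that the updates are invertible in a quantitative sense.

The rate is the infimum over $p\in(1,2]$ of the larger of two exponents. One is a $p$-th moment of the protocol near a single vertex, and the other describes the $\ell^p$ mixing of the mean dynamics. The choice $p=2$ gives the known second moment bound, and we characterize when that bound is asymptotically exact.

For a fixed accuracy, the formula can be evaluated with $O(N\log N)$ operations on $N$ vertices, plus a local computation whose size does not depend on $N$. We also construct networks that share their local structure, limiting spectral gap and limiting second moment bound, but converge at different rates.

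## 1 Introduction

Push-sum [15], also known as weighted gossip [1] or ratio consensus, computes an average over a network using one-way messages. Each agent passes on portions of a value and of a weight, and takes the ratio of the two as its estimate. When the messages are random, the error decays exponentially along almost every run. Computing the exponent was posed as a problem in [1]. Here we study it for large homogeneous networks.

**Related work.** Gerencsér and Gerencsér [9] identified the rate with the second Lyapunov exponent $\lambda_2$ of the updates; see [13] for a recent extension. Lyapunov exponents are not computable in general [18], so later work turned to the second moment of the error. This gives a computable upper bound [14], [8], recently extended to Markovian messaging [12]. Gerencsér and Kornyik evaluated the bound from the spectrum of a symmetric transitive network, first for synchronous gossip [10] and then for protocols with a homogeneous correlation structure [11]. In their simulations it lies close to the true rate. These results are one-sided: they neither say when the bound is exact nor what replaces it when it is not.

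The closest precedent for our answer is in statistical physics. Cook and Derrida [5] related Lyapunov exponents of large sparse random matrices to directed polymers with complex weights on a tree, a model analyzed rigorously in [6]. There the exponent is found by optimizing the order of a moment, as for the speed of a branching random walk [2]. In those mean-field models, paths that have separated do not meet again. On a network of bounded degree they do, and the large-scale geometry of the network also enters the answer.

**Contributions.** We work under Assumptions 1 and 2 below: independent agents, transitivity, bounded degree, non-degenerate messages and invertible updates. We prove that
$$\lambda_2\approx\inf_{1<p\le2}\max\{f_T(p),\mu(p)\}$$
to any prescribed additive accuracy on all sufficiently large networks. Here $f_T$ depends only on a ball of radius $T$, and $\mu$ depends only on the mean update matrix. The main work is the lower bound on $\lambda_2$. From the formula we deduce:

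- a near-linear algorithm for the true rate;
- a necessary and sufficient condition for the second moment bound to be asymptotically exact;
- the asymptotic optimality of Ramanujan graphs among transitive graphs of growing girth, for protocols that treat all neighbors alike;
- an example showing that local structure and spectral gap together do not determine the rate.

There are two limitations. The error is additive, so where the rate tends to zero, as on tori, we do not obtain its order. Also, the radius and the network size needed for a given accuracy come from a compactness argument and are not explicit.

**Layout.** Section 2 specifies the protocols. Section 3 states the formula and derives it from four propositions. Section 4 discusses tightness and optimal networks, and Section 5 gives the example. The Appendices contain the proofs of the auxiliary statements.

## 2 Model description

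Let $A(1),A(2),\dots$ be independent copies of a random column-stochastic $N\times N$ matrix $A=(a_{ji})$. Put
$$H(t)=A(t)\cdots A(1),\qquad \bar A=\mathbb EA,\qquad \pi=\mathbf 1/N,\qquad J=\pi\mathbf 1^\top,\qquad \mathcal V=\{x:\mathbf 1^\top x=0\}.$$
Values and weights evolve by $x(t)=H(t)x(0)$ and $w(t)=H(t)\mathbf 1$. Agent $i$ estimates the average $\bar x$ of $x(0)$ by $x_i(t)/w_i(t)$.

The possible recipients of $i$ form the set $\mathcal N(i)=\{j\ne i:\bar a_{ji}>0\}$. Degrees and distances refer to the undirected graph joining each $i$ to $\mathcal N(i)$. We fix an integer $d$ and a number $\kappa\in(0,1)$.

**Assumption 1.** The network satisfies the following.

1. The columns of $A$ are independent.
2. The graph is connected and has degree at most $d$.
3. The permutations of the vertices that preserve the law of $A$ act transitively.

It follows that $\bar A$ is doubly stochastic and irreducible. It need not be symmetric.

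**Assumption 2.** The messages satisfy the following.

1. The covariance matrix of $(a_{ji})_{j\in\mathcal N(i)}$ is at least $\kappa I$.
2. Almost surely, for every $k$, all $k\times k$ principal minors of $A$ have absolute value at least $\kappa^k$. In particular $a_{ii}\ge\kappa$.

The second item holds with $\kappa=1-2q$ whenever each agent sends a total proportion of at most $q<1/2$. Indeed, by Gershgorin's theorem, every eigenvalue of every principal submatrix then has modulus at least $1-2q$.

**Example 1.** Each outgoing link is active independently with a probability in $(0,1)$, and each agent splits a proportion $q$ equally among its active links, if there are any. This is the protocol simulated in [11]. Assumption 2 holds for $q<1/2$, with $\kappa$ independent of $N$.

It also holds for every reduced fraction $q=a/b\in(0,1)$ with $a\nmid d!$. Each $k\times k$ principal minor is then a multiple of $(b\,d!)^{-k}$. It is nonzero, because the non-integer rational $b\,d!/a$ is not an eigenvalue of an integer matrix.

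**Example 2.** Each agent wakes up independently with a probability in $(0,1)$. It then sends a proportion $q<1/2$, either to one uniformly chosen neighbor or in equal parts to all of them. Assumption 2 holds if the first option has positive probability.

The assumptions exclude protocols with exactly one sender per step, pure broadcasting, and protocols in which the total proportion sent by an agent is deterministic.

Define
$$\lambda_2=\lim_t\frac1t\mathbb E\log\|H(t)(I-J)\|,\qquad \gamma=\lim_t\frac1t\log\mathbb E\|H(t)(I-J)\|^2 .$$
The second moment bound of [8], [10], [11] is $\lambda_2\le\gamma/2$.

We have $x(t)-\bar xw(t)=H(t)(I-J)x(0)$. The weights are subexponential: a window of suitable fixed length has a positive chance of making all weights exceed a fixed constant, and between such windows $a_{ii}\ge\kappa$. As in [9], Oseledec's theorem therefore gives, for Lebesgue-almost every $x(0)$,
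$$\lim_t\frac1t\log\max_i\Big|\frac{x_i(t)}{w_i(t)}-\bar x\Big|=\lambda_2\qquad\text{a.s.}$$

## 3 Low-complexity rate formula

Fix a vertex $o$. For $p\in[1,2]$ let
$$m_t(p)=\mathbb E\|H(t)e_o\|_p^p,\qquad f_t(p)=\frac{\log m_t(p)}{pt},\qquad \mu(p)=\sup_{t\ge1}\frac1t\log\|\bar A^te_o-\pi\|_p .$$
Thus $f_t$ follows a unit of mass for $t$ steps, and depends only on the protocol within distance $t$ of $o$.

**Theorem 1.** For all $d,\kappa$ and $\varepsilon>0$ there is $T_0$ with the following property. For every $T\ge T_0$ there is $N_0$ such that every protocol on $N\ge N_0$ vertices satisfying Assumptions 1 and 2 has
$$\Big|\lambda_2-\inf_{1<p\le2}\max\{f_T(p),\mu(p)\}\Big|\le\varepsilon. \tag{1}$$

We will derive this from a statement about sequences of networks. For a non-negative matrix $B$ and $x\ge0$,
$$\|Bx\|_p^p\ge\sum_ix_i^p\|Be_i\|_p^p, \tag{2}$$
so $m_{s+t}\ge m_sm_t$. The probability vector $H(t)e_o$ has at most $(d+1)^t$ nonzero entries. Hence $pf_t(p)$ is convex and non-increasing in $p$, vanishes at $p=1$, and has slope at least $-\log(d+1)$. In particular, the functions $f_t$ are uniformly Lipschitz.

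The function $\mu$ is non-increasing, and $\mu(2)\le0$. If $\bar A$ is symmetric, then $\mu(2)$ is the logarithm of the spectral radius of $\bar A-J$.

Consider protocols indexed by $n$ that satisfy the assumptions with the same $d,\kappa$ and have $N\to\infty$. Call the sequence *convergent* if $m_t(p)$ and $\mu(p)$ converge for all $t$ and $p\in(1,2]$. By the theorems of Arzelà–Ascoli and Helly, a convergent subsequence always exists. We mark limits in $n$ by the superscript $\infty$ and set
$$f(p)=\sup_tf_t^\infty(p)=\lim_tf_t^\infty(p).$$

**Theorem 2.** Along a convergent sequence,
$$\lambda_2\to\lambda_*:=\inf_{1<p\le2}\max\{f(p),\mu^\infty(p)\},\qquad \frac\gamma2\to\max\{f(2),\mu^\infty(2)\}.$$

In the proofs, limits in $n$ are taken along an arbitrary free ultrafilter, and "for large $n$" refers to that ultrafilter. All auxiliary limits then exist. Constants $c,C>0$ do not depend on $n$.

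Let $\zeta_i=(A-\bar A)e_i$ be the noise produced by agent $i$. Let $\zeta$ be a copy of $\zeta_o$ independent of everything else. For a given $p$ put
$$k_t=\mathbb E\|\bar A^t\zeta\|_p^p,\qquad h_t=\mathbb E\|H(t)\zeta\|_p^p,\qquad K(z)=\sum_{t\ge0}z^tk_t .$$
Jensen's inequality and $\|\zeta\|_1\le2$ give $k_t\le h_t\le2^pm_t(p)$. The function $K:[0,\infty)\to(0,\infty]$ is continuous; see Appendix A.

Both halves of the proof measure a vector by its whole future under the mean dynamics:
$$\|x\|_*^p=\sum_{t\ge0}z^t\|\bar A^tx\|_p^p,\qquad x\in\mathcal V. \tag{3}$$
The parameter $z\ge0$ may depend on $n$, and $z=0$ gives the $\ell^p$ norm. Note that $\mathbb E\|\zeta\|_*^p=K(z)$. The next three statements are proved in Appendix A.

**Proposition 1.** Let $p\in(1,2]$, $a>\max\{f(p),\mu^\infty(p)\}$, $z=e^{-pa}$ and $\varepsilon>0$. For large $n$, all $t$ and all $x\in\mathcal V$,
$$\mathbb E\|H(t)x\|_*^p\le Ce^{p(a+\varepsilon)t}\|x\|_*^p .$$

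**Lemma 1.** Let $p\in(1,2]$ and $a<0$. Suppose that, for large $n$, $k_t\le Ce^{pat}$ for all $t$. Then $\|\bar A^te_o-\pi\|_p\le C'e^{at}$ for all $t$, and $\mu^\infty(p)\le\max\{a,f(p)\}$.

**Lemma 2.** For $p=2$ we have $\sum_tk_t\le1/(1+\kappa)$ and $\sum_th_t\le1/\kappa$. The number $z=e^{-\gamma}$ solves $zK(z)=1$. Moreover, $\gamma^\infty/2\ge\max\{f(2),\mu^\infty(2)\}$.

For the lower bound we follow the difference created by a single message. Call $b$ *attainable* for the norm (3) if there is $c>0$ such that, for infinitely many $T$,
$$\lim_n\mathbb P\Big(\max_{j\in\mathcal N(o)}\|H(T)(e_j-e_o)\|_*\ge e^{bT}\Big)\ge c .$$
We also need two further local exponents:
$$\chi(p)=\lim_t\frac1t\lim_n\mathbb E\log\|H(t)e_o\|_p,\qquad g(p)=\limsup_t\frac1{pt}\log\lim_n\mathbb E\|H(t)^\top e_o\|_\infty^p .$$

**Proposition 2.** The limit $\chi(p)$ exists and is at most $f(p)$. Furthermore:

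1. If $1<p<r\le2$ and $f(r)<f(p)$, then $\chi(p)=f(p)$.
2. If $1\le p<r\le2$ and $f(p)\le f(r)$, then $g(r)\ge f(r)$.
3. If $\chi(p)<0$, then every $b<\chi(p)$ is attainable for the $\ell^p$ norm.

The proof is in Appendix B. The mean dynamics provide a second source of attainable exponents.

**Proposition 3.** Let $p\in(1,2]$. Suppose that $0<z^\infty<\infty$, that $K(z)$ is bounded in $n$, and that
$$\sum_t(z^\infty)^th_t^\infty<\infty,\qquad \inf_T\lim_n\sum_{t\ge T}z^tk_t>0 .$$
Then every $b<-\frac1p\log z^\infty$ is attainable.

This is proved in Appendix A. Attainability concerns fixed times on growing networks, whereas $\lambda_2$ concerns infinite time on a fixed network. The last proposition connects the two. Its proof is in Appendix C.

**Proposition 4.** Let $p\in(1,2]$ and $b<0$. Suppose that $b$ is attainable, that $K(z)$ is bounded in $n$, and that $z\le e^{-pb}$ for large $n$. If $p=2$ or $g(p)\ge b$, then $\lambda_2^\infty\ge b$.

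*Proof of Theorem 2.* Proposition 1 and Jensen's inequality give $\lambda_2^\infty\le\lambda_*$. Proposition 1 with $p=2$, together with Lemma 2, gives the limit of $\gamma$. Note that $\lambda_*\le0$. It remains to prove $\lambda_2^\infty\ge\lambda_*$.

*Step 1: the case $f\equiv0$.* Here $\gamma^\infty=0$. Take $p=2$ and $z=e^{-\gamma}$, so that $z^\infty=1$. By Lemma 2, $K(z)\to1$, $\sum_th_t^\infty<\infty$, and
$$\lim_n\sum_{t\ge T}z^tk_t\ge1-\frac1{1+\kappa}\qquad\text{for every }T .$$
Propositions 3 and 4 apply to every $b<0$. Hence $\lambda_2^\infty\ge0$.

From now on $f\not\equiv0$, so $f<0$ on $(1,2]$ because $pf(p)$ is convex and non-increasing. Let $p_0\in(1,2]$ be the smallest minimizer of $f$ on $[1,2]$.

*Step 2: $\lambda_2^\infty\ge f(p_0)$.* For $1<p<p_0$, Proposition 2(1) gives $\chi(p)=f(p)>f(p_0)$. Compare norms on a set of at most $(d+1)^t$ points and let $p\uparrow p_0$. This gives
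$$0>\chi(r)\ge f(p_0)-(r-p_0)\log(d+1),\qquad p_0\le r\le2 .$$
If $p_0=2$, apply Propositions 2(3) and 4 with exponent $2$ and $z=0$. If $p_0<2$, Proposition 2(2) gives $g(r)\ge f(r)\ge f(p_0)$ for $r>p_0$. Apply the same two propositions with exponent $r$, and let $r\downarrow p_0$.

*Step 3: the case $\lambda_*>f(p_0)$.* We choose $p$ and $b$ as follows.

- If $f(2)<\lambda_*$, take $p=2$ and any $b\in(f(2),\lambda_*)$.
- Otherwise take any $b\in(f(p_0),\lambda_*)$, and choose $p\in(p_0,2)$ with $f(p)=b$. Then $g(p)\ge b$ by Proposition 2(2).

In both cases $f(p)\le b<\lambda_*$, so the definition of $\lambda_*$ forces $\mu^\infty(p)\ge\lambda_*$. Fix $a\in(b,\lambda_*)$ and set
$$z_0=e^{-pa},\qquad K_0=1+\sum_tz_0^th_t^\infty<\infty .$$
If $K(z_0)\le K_0$ held for large $n$, Lemma 1 would give $\mu^\infty(p)\le a$, a contradiction. So for large $n$ we have $K(0)<K_0<K(z_0)$, and there is $z\in(0,z_0)$ with $K(z)=K_0$. For every $T$,
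$$\lim_n\sum_{t\ge T}z^tk_t\ge K_0-\sum_{t<T}z_0^th_t^\infty\ge1 .$$
Since $k_t\le4$, this also shows that $z^\infty\ge1$. Proposition 3 makes $b$ attainable, and Proposition 4 gives $\lambda_2^\infty\ge b$. Let $b\uparrow\lambda_*$. ∎

*Proof of Theorem 1.* Suppose the claim fails. Then there are $T_n\to\infty$ and protocols violating (1) with $T=T_n$ and $\log N\ge nT_n$. Pass to a convergent subsequence, and let $\tilde f(p)=\lim_nf_{T_n}(p)$. Supermultiplicativity gives $\tilde f\ge f$.

For $p>1$, apply Proposition 1 to $x=e_o-\pi$. Its norm (3) is bounded in $n$, by the definition of $\mu$. Also
$$\|H(t)\pi\|_p\le\big((d+1)^t/N\big)^{1-1/p},$$
which is superexponentially small at $t=T_n$. Thus $\tilde f\le\max\{f,\mu^\infty\}$, and so $\max\{\tilde f,\mu^\infty\}=\max\{f,\mu^\infty\}$ on $(1,2]$.

Restricting the infimum in (1) to a finite grid of mesh $\delta$ containing $2$ changes it by $O(\delta)$. To see this, round $p$ upwards, and use that $\mu$ is non-increasing and $f_T$ is Lipschitz. Hence the infimum tends to $\lambda_*$. So does $\lambda_2$, by Theorem 2, which is a contradiction. ∎

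**Corollary 1.** Fix $d,\kappa,\varepsilon$. Under Assumptions 1 and 2 and for large $N$, the rate $\lambda_2$ can be computed within $\varepsilon$ from $\bar A$ and a bounded number of values $f_T(p)$, with $T$ independent of $N$. The computation takes $O(N\log N)$ operations on real numbers.

*Proof.* Use the grid above, and let $t_1=\lceil\delta^{-1}\log N\rceil$. Let $\mu'(p)$ be the supremum defining $\mu(p)$, restricted to $t\le t_1$. By transitivity, all absolute row and column sums of $\bar A^{t_1}-J$ are equal. Therefore
$$\|\bar A^{t_1}-J\|_{p\to p}\le\|\bar A^{t_1}e_o-\pi\|_1\le Ne^{\mu'(p)t_1}\le e^{(\mu'(p)+\delta)t_1}.$$
Iterating gives $\mu'\le\mu\le\mu'+\delta$. Evaluating $\mu'$ takes $t_1$ sparse matrix-vector products. ∎

## 4 Tightness of the second moment bound and optimal networks

The formula shows exactly when the second moment suffices.

**Corollary 2.** Along a convergent sequence, $\gamma/2-\lambda_2\to0$ if and only if
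$$f(2)\le\mu^\infty(2)\qquad\text{or}\qquad f(2)=\min_{[1,2]}f .$$

*Proof.* Since $\mu^\infty$ is non-increasing, either condition makes $p=2$ optimal in Theorem 2.

Suppose both fail. Convexity of $pf(p)$ gives $f(p)<f(2)$ for $p<2$ close to $2$. The interpolation inequality
$$\|v\|_p\le\|v\|_1^{2/p-1}\|v\|_2^{2-2/p} \tag{4}$$
gives $\mu(p)\le(2/p-1)\log2+(2-2/p)\mu(2)$. So also $\mu^\infty(p)<f(2)$ for $p$ close to $2$, and $\lambda_*<f(2)$. ∎

Next we obtain an analogue of the Alon–Boppana theorem. Recall that a non-bipartite $d$-regular graph is *Ramanujan* if the nontrivial eigenvalues of its random walk matrix $P$ have modulus at most $2\sqrt{d-1}/d$.

**Corollary 3.** Fix $d\ge3$ and a law for the messages of an agent that is invariant under permutations of its $d$ neighbors. Use it on connected vertex-transitive $d$-regular graphs with girth tending to infinity, with Assumptions 1 and 2 in force. Then $f$ is the exponent of the same protocol on the infinite $d$-regular tree, and
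$$\liminf\lambda_2\ge\min_{[1,2]}f .$$
If the graphs are non-bipartite Ramanujan graphs, then $\lambda_2\to\min_{[1,2]}f$.

*Proof.* The inequality follows from Theorem 2 applied to subsequences. For the last claim we show $\mu^\infty\le f$, using non-backtracking walks as in [16].

Let $Q_k$ be the transition matrix of $k$ non-backtracking steps. Since $\bar A$ is a lazy version of $P$, we have $\bar A^t=\sum_{k\le t}\nu_t(k)Q_k$. Here $\nu_t$ is the law of the distance travelled by the same lazy walk on the tree. On a Ramanujan graph, $\|Q_k-J\|_{2\to2}\le(k+1)(d-1)^{-k/2}$. So (4) gives
$$\|Q_ke_o-\pi\|_p\le2(k+1)(d-1)^{-k(1-1/p)}.$$
On the tree, the law of the walk has $\ell^p$ norm at most $e^{tf(p)}$, by Jensen's inequality. Restricting it to the sphere of radius $k$ gives $\nu_t(k)(d-1)^{-k(1-1/p)}\le2e^{tf(p)}$. Hence
$$\|\bar A^te_o-\pi\|_p\le4(t+1)^2e^{tf(p)}\qquad\text{for all }t\text{ and }n .$$
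For each fixed $t$, the limit in $n$ of the left side is at most $e^{tf(p)}$. Together these bounds give $\mu^\infty(p)\le f(p)$. ∎

## 5 An example of global dependence

One might expect the rate to be the larger of the local exponent $\min f$ and the spectral exponent $\mu(2)$. This is false, so the values of $\mu$ at $p<2$ cannot be dropped from the formula.

**Theorem 3.** There are two convergent sequences of protocols, I and II, with symmetric means and the following properties. They use the same messaging rule, and for each radius their balls are eventually isomorphic. Their spectral gaps have the same limit, and so do their values of $\gamma$. Nevertheless,
$$\lim\lambda_2^{\mathrm{II}}<\lim\lambda_2^{\mathrm I}<\lim\gamma/2 .$$

*Proof.* Each agent wakes up with probability $1/2$. It then splits the proportion $1/3$ equally among a uniformly chosen half of its neighbors. On connected transitive graphs of a fixed even degree the assumptions hold, and
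$$\bar A=\tfrac56I+\tfrac16P,\qquad a_{ji}\le P_{ji}\ \ (j\ne i),\qquad s(p):=(\mathbb Ea_{ii}^p)^{1/p}=\Big(\frac{1+(2/3)^p}2\Big)^{1/p}.$$
We have $f(p)\ge\log s(p)$ and $s(1)=5/6<s(2)$.

By [17], for every prime $r\equiv1\pmod4$ there are non-bipartite $(r+1)$-regular Ramanujan Cayley graphs of arbitrarily large girth. We use two such degrees $d_0<d_1$, and write $\theta_i=2\sqrt{d_i-1}/d_i$. Choose, in this order:

1. $d_0$ so large that $\rho_0:=(5+\theta_0)/6<s(2)$;
2. $p_1\in(1,2)$ with $s(p_1)<\rho_0$;
3. $d_1$ so large that $\eta:=2\theta_1^{2-2/p_1}$ satisfies $\eta<\theta_0$ and $s(p_1)+\eta<\rho_0$.

Let $B$ and $F$ be such graphs of degrees $d_0$ and $d_1$, both with girth tending to infinity. The network is their tensor product, so $P=P_B\otimes P_F$. The two sequences differ only in the relative sizes of $B$ and $F$, and we pass to convergent subsequences. Both have the same balls and the same $f$. By the Alon–Boppana theorem for $B$, both have $\mu^\infty(2)=\log\rho_0<f(2)$. Hence both have $\gamma/2\to f(2)$.

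By Riesz–Thorin interpolation, $P_B\otimes(P_F-J_F)$ has norm at most $\eta$ on $\ell^{p_1}$. The matrix $P_B\otimes J_F$ maps probability vectors to vectors of $\ell^{p_1}$ norm $o(1)$. Separating the diagonal of $A$ gives
$$m_{t+1}(p_1)^{1/p_1}\le(s(p_1)+\eta)\,m_t(p_1)^{1/p_1}+o(1).$$
Thus $f(p_1)<\log\rho_0<f(2)$. By Corollary 2, both limiting rates are smaller than $f(2)$.

*Sequence II.* Let $F$ grow so fast that $|B|^{1/2}|F|^{1/p_1-1}\to0$. Decompose
$$e_o-\pi=e_o^B\otimes(e_o^F-\pi_F)+(e_o^B-\pi_B)\otimes\pi_F .$$
Estimating the two parts separately gives, uniformly in $t$,
$$\|\bar A^te_o-\pi\|_{p_1}\le(1+o(1))\Big(\frac{5+\eta}6\Big)^t+|B|^{1/2}|F|^{1/p_1-1}\rho_0^t\le(1+o(1))\rho_0^t .$$
So $\mu^\infty(p_1)\le\log\rho_0$. Since $\mu^\infty\ge\log\rho_0$ everywhere, Theorem 2 gives $\lambda_2^{\mathrm{II}}\to\log\rho_0$.

*Sequence I.* Let $\operatorname{girth}(B)/\log|F|\to\infty$. Fix $p\in(1,2)$ and $\sigma\in(1-1/p,1/2)$. On the $d_0$-regular tree, consider the radial eigenfunction of the random walk that equals $1$ at the root and has eigenvalue
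$$\theta=\frac{(d_0-1)^\sigma+(d_0-1)^{1-\sigma}}{d_0}>\theta_0 .$$
At distance $k$ it is $O((d_0-1)^{-\sigma k})$, so it belongs to $\ell^{p/(p-1)}$. By Hölder's inequality, the law of the lazy walk on the tree at time $t$ has $\ell^p$ norm at least $c((5+\theta)/6)^t$.

Choose $t=t_n$ with $\log|F|\ll t\ll\operatorname{girth}(B)$. Summing over the $F$ coordinate gives
$$\|\bar A^te_o-\pi\|_p\ge|F|^{-1}\Big(c\Big(\frac{5+\theta}6\Big)^t-|B|^{1/p-1}\Big).$$
The subtracted term is negligible, because $\operatorname{girth}(B)=O(\log|B|)$. Hence $\mu^\infty(p)>\log\rho_0$ for every $p<2$.

Finally choose $p_2<2$ with $s(p_2)>\rho_0$. Since $s$ increases and $\mu^\infty$ does not,
$$\lim\lambda_2^{\mathrm I}\ge\min\{\log s(p_2),\mu^\infty(p_2)\}>\log\rho_0 .\qquad∎$$

## References

[1] F. Bénézit, V. Blondel, P. Thiran, J. N. Tsitsiklis and M. Vetterli, *Weighted gossip: Distributed averaging using non-doubly stochastic matrices*, Proc. IEEE ISIT, 2010, 1753–1757.

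[2] J. D. Biggins, *The first- and last-birth problems for a multitype age-dependent branching process*, Adv. Appl. Probab. 8 (1976), 446–459.

[3] E. Bolthausen, *A note on the diffusion of directed polymers in a random environment*, Comm. Math. Phys. 123 (1989), 529–534.

[4] F. Comets, T. Shiga and N. Yoshida, *Directed polymers in a random environment: path localization and strong disorder*, Bernoulli 9 (2003), 705–723.

[5] J. Cook and B. Derrida, *Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights*, J. Stat. Phys. 61 (1990), 961–986.

[6] B. Derrida, M. R. Evans and E. R. Speer, *Mean field theory of directed polymers with random complex weights*, Comm. Math. Phys. 156 (1993), 221–244.

[7] P. Frasca and J. M. Hendrickx, *On the mean square error of randomized averaging algorithms*, arXiv:1111.4572.

[8] B. Gerencsér, *Computable convergence rate bound for ratio consensus algorithms*, IEEE Control Syst. Lett. 6 (2022), 3307–3312.

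[9] B. Gerencsér and L. Gerencsér, *Tight bounds on the convergence rate of generalized ratio consensus algorithms*, IEEE Trans. Automat. Control 67 (2022), 1669–1684.

[10] B. Gerencsér and M. Kornyik, *Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms*, IEEE Control Syst. Lett. 8 (2024), 1283–1288.

[11] B. Gerencsér and M. Kornyik, *Low complexity convergence rate bounds for push-sum algorithms with homogeneous correlation structure*, arXiv:2507.16601.

[12] B. Gerencsér and M. Kornyik, *On convergence rate bounds for Markovian push-sum algorithms*, arXiv:2611.30824.

[13] B. Gerencsér and L. Szemerédi, *Convergence rate analysis of ratio consensus algorithms with column-allowable matrices*, arXiv:2605.28455.

[14] F. Iutzeler, P. Ciblat and W. Hachem, *Analysis of sum-weight-like algorithms for averaging in wireless sensor networks*, IEEE Trans. Signal Process. 61 (2013), 2802–2814.

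[15] D. Kempe, A. Dobra and J. Gehrke, *Gossip-based computation of aggregate information*, Proc. IEEE FOCS, 2003, 482–491.

[16] E. Lubetzky and Y. Peres, *Cutoff on all Ramanujan graphs*, Geom. Funct. Anal. 26 (2016), 1190–1216.

[17] A. Lubotzky, R. Phillips and P. Sarnak, *Ramanujan graphs*, Combinatorica 8 (1988), 261–277.

[18] J. N. Tsitsiklis and V. Blondel, *The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate*, Math. Control Signals Systems 10 (1997), 31–40.

[19] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist. 36 (1965), 299–303.

# Appendix

## A Moment estimates

For $\psi\in\mathbb R^N$ let $\omega_i(\psi)=\max_{j\in\mathcal N(i)}|\psi_j-\psi_i|$. The variable
$$\psi^\top\zeta_i=\sum_{j\in\mathcal N(i)}(a_{ji}-\bar a_{ji})(\psi_j-\psi_i)$$
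is bounded by $2\omega_i(\psi)$ and has variance at least $\kappa\,\omega_i(\psi)^2$. Hence, for $1\le p\le2$,
$$\mathbb E|\psi^\top\zeta_i|^p\ge\frac\kappa2\,\omega_i(\psi)^p. \tag{5}$$
Applying this to each coordinate of a linear map $B:\mathcal V\to\ell^p$ gives
$$\|B(e_j-e_i)\|_p^p\le\frac2\kappa\,\mathbb E\|B\zeta_i\|_p^p,\qquad j\in\mathcal N(i). \tag{6}$$

The vectors $e_j-e_i$ span $\mathcal V$. By transitivity, $k_t$ and $h_t$ are therefore comparable to $\|\bar A^t(I-J)\|^p$ and $\mathbb E\|H(t)(I-J)\|^p$, up to factors that depend on $N$ but not on $t$. Thus (3) is finite on $\mathcal V$ whenever $K(z)<\infty$. The norm of a matrix power is at least the same power of the spectral radius, so $K$ diverges at its radius of convergence if that radius is finite. This proves the continuity of $K$.

With $\Xi(s)=A(s)-\bar A$, telescoping in the two possible orders gives
$$H(t)x-\bar A^tx=\sum_{s=1}^t\bar A^{t-s}\,\Xi(s)H(s-1)x=\sum_{s=1}^tA(t)\cdots A(s+1)\,\Xi(s)\bar A^{s-1}x. \tag{7}$$
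Split each $\Xi(s)$ into its independent centered columns. Both sums then consist of martingale differences, with $s$ increasing in the first and decreasing in the second.

We use the von Bahr–Esseen inequality [19]: if $\mathbb E[Y\mid X]=0$ and $1\le p\le2$, then $\mathbb E|X+Y|^p\le\mathbb E|X|^p+2\mathbb E|Y|^p$. It applies coordinatewise to (3), which is the $\ell^p$ norm of a linear image of $x$. Since $z^t\|\bar A^tx\|_*^p\le\|x\|_*^p$, the two expansions give, respectively,
$$z^t\,\mathbb E\|H(t)\zeta\|_*^p\le K(z)\Big(1+2z\sum_{s<t}z^sh_s\Big), \tag{8}$$
$$z^t\,\mathbb E\|H(t)x\|_*^p\le\|x\|_*^p\Big(1+2z\max_{s<t}z^s\,\mathbb E\|H(s)\zeta\|_*^p\Big). \tag{9}$$

*Proof of Proposition 1.* The vector $\zeta$ is a combination of the vectors $e_j-\pi$, with coefficients of total absolute value at most $2$. So $k_t\le2^pe^{pt\mu(p)}$, and $K(z)$ is bounded for large $n$. Also $h_t^\infty\le2^pe^{ptf(p)}$, so $\sum_tz^th_t^\infty<\infty$.

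By (8) and (9) there is $C_0$, independent of $T$, such that for each $T$ and large $n$,
$$\mathbb E\|H(t)x\|_*^p\le C_0e^{pat}\|x\|_*^p\qquad(t\le T,\ x\in\mathcal V).$$
Choose $T$ with $C_0\le e^{p\varepsilon T}$, and iterate over independent blocks of length $T$. ∎

*Proof of Lemma 1.* The matrix $\bar A$ is primitive, so
$$\bar A^te_o-\pi=\sum_{s\ge t}\bar A^s(I-\bar A)e_o .$$
By (6), the $s$-th term has norm at most $Ck_s^{1/p}$. This gives the first claim, which controls all large $t$ in the definition of $\mu(p)$, uniformly in $n$. For fixed $t$, Jensen's inequality and $\|\pi\|_p\to0$ give $\lim_n\|\bar A^te_o-\pi\|_p\le e^{tf(p)}$. The second claim follows. ∎

*Proof of Lemma 2.* We start with an energy estimate of the kind used in [7]. The variance of $\psi$ under the probability vector $Ae_i$ is at least $\kappa(\psi_i-\psi^\top Ae_i)^2$. Taking expectations and summing over $i$ gives
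$$\|\psi\|_2^2-\|\bar A^\top\psi\|_2^2\ge(1+\kappa)\sum_i\mathbb E(\psi^\top\zeta_i)^2 .$$
For $\psi=(\bar A^\top)^te_o$, the last sum equals $k_t$ by transitivity. Summing over $t$ gives $K(1)\le1/(1+\kappa)$.

Put $u_0=1$ and $u_{t+1}=h_t$. Orthogonality in (7) gives
$$u_{t+1}=\sum_{s=0}^tk_{t-s}u_s,\qquad m_t(2)=\sum_{s=0}^tu_{t-s}\|\bar A^se_o\|_2^2. \tag{10}$$
Thus $\sum_tu_tz^t=1/(1-zK(z))$ as long as $zK(z)<1$, and the series diverges otherwise. At $z=1$ we obtain $\sum_th_t\le1/\kappa$. The radius of convergence is $e^{-\gamma}$, so this number solves $zK(z)=1$. Induction in (10) now gives $u_t\le e^{\gamma t}$.

The last claim is trivial if $\gamma^\infty=0$. Otherwise take any $a\in(\gamma^\infty/2,0)$. For large $n$ we have $k_t\le h_t\le e^{2at}$ for all $t$. Lemma 1 and (10) give $m_t^\infty(2)\le C(t+1)e^{2at}$. Hence $f(2)\le a$, and then $\mu^\infty(2)\le a$ by Lemma 1. ∎

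*Proof of Proposition 3.* In this proof the constants do not depend on $T$. For each $T$ and large $n$,
$$z^T\,\mathbb E\|\bar A^T\zeta\|_*^p=\sum_{t\ge T}z^tk_t\ge c .$$
The vector $\zeta$ is a bounded combination of the vectors $e_j-e_o$ with $j\in\mathcal N(o)$. So one of them, say $v$, satisfies $z^T\|\bar A^Tv\|_*^p\ge c$.

Let $Z=z^{T/p}\|H(T)v\|_*$. Jensen's inequality gives $\mathbb EZ\ge c$, while (6) and (8) give $\mathbb EZ^p\le C$. Since $p>1$, Hölder's inequality yields $\mathbb P(Z\ge c')\ge c'$. ∎

## B Discussion of the local exponents

The next lemma adapts the weak disorder martingale argument for directed polymers [3], [4].

**Lemma 3.** Let $y_t=H(t)e_o$ for all $t$, or $y_t=H(t)^\top e_o$ for all $t$. Suppose that
$$\limsup_t\frac1{pt}\log\lim_n\mathbb E\|y_t\|_\infty^p<b<f(p).$$
Then there are $\tau$ and $c>0$ such that $\lim_n\mathbb P(\|y_t\|_p\ge e^{bt}/2)\ge c$ for all multiples $t$ of $\tau$.

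*Proof.* Choose $\tau$ with $f_\tau^\infty(p)>b$, and write $m=m_\tau(p)$. Let $B_1,B_2,\dots$ be independent copies of $H(\tau)$, or of its transpose in the second case. Then $B_k\cdots B_1e_o$ has the law of $y_{k\tau}$. Define
$$Z_0=e_o,\qquad Z_{k+1}(j)=\sum_i(B_{k+1})_{ji}^p\,Z_k(i),\qquad W_k=m^{-k}\sum_jZ_k(j)>0 .$$
Since $p\ge1$, we have $Z_k(j)\le(B_k\cdots B_1e_o)_j^p$.

The sums $\sum_j(B_1)_{ji}^p$ have mean $m$ in both cases, by transitivity. They are bounded, and are independent for vertices $i$ at distance greater than $2\tau$. So $W_k$ is a martingale of mean one, and
$$\operatorname{Var}(W_{k+1}\mid B_1,\dots,B_k)\le Cm^{-2k}\|Z_k\|_2^2\le CW_k\,m^{-k}\|Z_k\|_\infty .$$
Applying $\log x\le x-1$ to $W_{k+1}/W_k$ gives
$$\mathbb E[W_{k+1}\log W_{k+1}]-\mathbb E[W_k\log W_k]\le Cm^{-k}\,\mathbb E\|y_{k\tau}\|_\infty^p .$$
The limits in $n$ of the right sides are summable in $k$. Hence $\lim_n\mathbb E[W_k\log W_k]$ is bounded in $k$. Together with $\mathbb EW_k=1$, this bounds $\lim_n\mathbb P(W_k\ge1/2)$ away from zero. Finally, $\|B_k\cdots B_1e_o\|_p^p\ge m^kW_k$. ∎

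*Proof of Proposition 2.* For nonzero $x\ge0$, inequality (2) and concavity of the logarithm give
$$\log\frac{\|H(\tau)x\|_p}{\|x\|_p}\ge\sum_i\frac{x_i^p}{\|x\|_p^p}\log\|H(\tau)e_i\|_p. \tag{11}$$
The right side lies in $[-\tau\log(d+1),0]$, and its mean does not depend on $x$. Thus $\alpha_t=\lim_n\mathbb E\log\|H(t)e_o\|_p$ is superadditive, and $\chi(p)=\lim_t\alpha_t/t$ exists. Jensen's inequality gives $\chi(p)\le f(p)$.

Apply (11) to consecutive blocks of a large fixed length, and use Chebyshev's inequality for the resulting martingale. It follows that $t^{-1}\log\|H(t)e_o\|_p\ge\chi(p)-\varepsilon$ with probability tending to one. These variables are bounded and their means tend to $\chi(p)$. Therefore
$$\lim_t\lim_n\mathbb P\big(\big|t^{-1}\log\|H(t)e_o\|_p-\chi(p)\big|>\varepsilon\big)=0\qquad(\varepsilon>0). \tag{12}$$

(1) We have $\mathbb E\|H(t)e_o\|_\infty^p\le m_t(r)^{p/r}$. So Lemma 3 applies to the columns for every $b\in(f(r),f(p))$. By (12), $\chi(p)\ge b$.

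(2) Suppose $g(r)<b'<b<f(r)$, and let $y_t=H(t)^\top e_o$. By Lemma 3 and Markov's inequality, for arbitrarily large $t$ the event
$$\|y_t\|_r\ge e^{bt}/2,\qquad\|y_t\|_\infty\le e^{b't}$$
has limiting probability at least $c$. Now $\|y_t\|_p^p\ge\|y_t\|_r^r/\|y_t\|_\infty^{r-p}$, and $\mathbb E\|y_t\|_p^p=m_t(p)$ by transitivity. Hence $pf(p)\ge rb-(r-p)b'$. Letting $b\uparrow f(r)$ gives $f(p)>f(r)$, a contradiction.

(3) For infinitely many $T$ we have $\alpha_{T+1}-\alpha_T\le\chi(p)/2$. Take $A$ independent of $H(T)$, and put
$$\Delta=\max_{j\in\mathcal N(o)}\frac{\|H(T)(e_j-e_o)\|_p}{\|H(T)e_o\|_p}.$$
By positivity and the triangle inequality,
$$\frac{\|H(T)Ae_o\|_p}{\|H(T)e_o\|_p}\ge\max\{\kappa,1-\Delta\}.$$
The expected logarithm of the left side tends to $\alpha_{T+1}-\alpha_T$. So for these $T$,
$$\lim_n\mathbb P\big(\Delta>1-e^{\chi(p)/4}\big)\ge\frac{\chi(p)}{4\log\kappa}>0 .$$
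Combining this with (12) proves the claim. ∎

## C Tools for the lower bound

The error vector has both signs, so we must control cancellation. Throughout, $p\in(1,2]$ is fixed.

**Lemma 4.** For all $x\ne0$ and $\delta\in(0,1)$, we have $\mathbb P(\|Ax\|_p\le\delta\|x\|_p)\le C\delta^c$.

*Proof.* We may assume that $\|x\|_p=1$ and that $\delta$ is small. Put $c_0=\kappa/2$. The variable $a_{ii}\in[0,1]$ has variance at least $\kappa$, so it differs from any given number by at least $c_0$ with probability at least $c_0$. Conditioning on the other columns shows that the event
$$E_i=\{|(Ax)_i|\ge c_0|x_i|\}$$
has probability at least $c_0$. Color the vertices with $D=d^2+1$ colors so that vertices of one color are at distance at least $3$. The events $E_i$ of one color are independent.

Let $S=\{i:c_0|x_i|>\delta\}$. If $(2/\kappa)^{|S|}\ge\delta^{-1/2}$, the probability in question is at most $(1-c_0)^{|S|/D}\le\delta^c$.

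Otherwise, suppose the event in question has positive probability. On it, the principal submatrix $A_{SS}$ satisfies $\|A_{SS}x_S\|_\infty\le C\delta$. Its cofactors have absolute value at most $1$, by Hadamard's inequality. Cramer's rule and Assumption 2 give $\|x_S\|_\infty\le C|S|\kappa^{-|S|}\delta$. Hence $\|x\|_\infty\le C\sqrt\delta$.

Choose a color with $\sum|x_i|^p\ge1/D$. Over this color, $\sum|x_i|^p\mathbf 1_{E_i}$ has mean at least $c_0/D$ and variance at most $\|x\|_\infty^p$. On the event in question it is at most $(\delta/c_0)^p$. Chebyshev's inequality finishes the proof. ∎

**Lemma 5.** Let $B:\mathcal V\to\ell^p$ be a random linear map independent of $A$. Suppose that for some $\theta,c_1>0$ and every $i$,
$$\mathbb P\Big(\max_{j\in\mathcal N(i)}\|B(e_j-e_i)\|_p\ge\theta\Big)\ge c_1 .$$
Then $\mathbb P(\|BAx\|_p\ge c\,\theta\|x\|_2)\ge c$ for all $x\in\mathcal V$, where $c>0$ depends only on $c_1$ and $\kappa$.

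*Proof.* Let $A'$ be an independent copy of $A$, and put $v_i=B(A-A')e_i$. Condition on a value of $B$ for which the displayed event at $i$ holds. Take a norming functional for a vector $B(e_j-e_i)$ of norm at least $\theta$. The bounds preceding (5) then show that $\|v_i\|_p\ge c\theta$ with conditional probability at least $c$.

Consequently, $\|x\|_2^{-2}\sum_ix_i^2\mathbf 1\{\|v_i\|_p\ge c\theta\}$ lies in $[0,1]$ and has mean bounded away from zero. So with probability at least $c$,
$$\sum_ix_i^2\|v_i\|_p^2\ge c\,\theta^2\|x\|_2^2 .$$

Exchanging columns of $A$ and $A'$ shows that the $v_i$ may be multiplied by independent random signs $\epsilon_i$ without changing their joint law. Given the $v_i$, put
$$U=\Big\|\sum_i\epsilon_ix_iv_i\Big\|_p^p,\qquad V=\sum_y\Big(\sum_ix_i^2v_i(y)^2\Big)^{p/2}\ge\Big(\sum_ix_i^2\|v_i\|_p^2\Big)^{p/2},$$
where the last step is Minkowski's inequality. The Khintchine inequalities give $\mathbb E_\epsilon U\ge cV$ and $(\mathbb E_\epsilon U^2)^{1/2}\le CV$. By the Paley–Zygmund inequality, $\|B(A-A')x\|_p\ge c\theta\|x\|_2$ with probability at least $c$. The claim follows, since $BAx$ and $BA'x$ have the same law. ∎

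**Lemma 6.** If $N>(d+1)^T$, then for every $x$,
$$\mathbb E\|H(T+1)x\|_p^p\ge\frac{\kappa}{8(2T+1)^p}\,\mathbb E\|H(T)^\top e_o\|_\infty^p\,\|x\|_p^p,$$
$$\operatorname{Var}\|H(T+1)x\|_p^p\le C_T\|x\|_\infty^p\|x\|_p^p .$$

*Proof.* Represent $H(T+1)$ as $H(T)A$ with independent factors, and let $\psi^y=H(T)^\top e_y$. For any $i$, centering in the $i$-th column of $A$ and applying (5) gives
$$\mathbb E\big[|(\psi^y)^\top Ax|^p\,\big|\,H(T)\big]\ge\frac\kappa8\,|x_i|^p\,\omega_i(\psi^y)^p .$$
Average this over the vertices $i$ that maximize $\omega_i(\psi^y)$, take expectations, and sum over $y$. By transitivity, the resulting coefficient of $|x_i|^p$ does not depend on $i$. It therefore equals $\frac\kappa8\mathbb E\max_i\omega_i(\psi^o)^p$.

The vector $\psi^o$ vanishes outside the ball of radius $T$, and some vertex lies at distance $T+1$ from $o$. Hence $\max_i\omega_i(\psi^o)\ge\|\psi^o\|_\infty/(2T+1)$. This proves the first bound.

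For the second, $|(H(T+1)x)_y|^p$ is at most $C_T\sum|x_i|^p$, where the sum runs over the ball of radius $T+1$ around $y$. These variables are independent at distances greater than $2T+2$. Summing the remaining covariances gives the claim. ∎

*Proof of Proposition 4.* Since $A$ is invertible, it acts continuously on the directions in $\mathcal V$. So the direction of $x_t=A(t)x_{t-1}$ has a stationary distribution. Take a two-sided stationary version, with natural filtration $\mathcal F_t$, and put
$$X_t=\log\frac{\|x_t\|_*}{\|x_{t-1}\|_*},\qquad S_t=X_1+\dots+X_t .$$
Then $\mathbb EX_1\le\lambda_2$. Fix $\varepsilon>0$. We divide the nonzero vectors into three types, using the ratio $R=\|x\|_*/\|x\|_p\ge1$. Until the last step, probabilities are conditional on $x_0=x$, and all estimates are uniform in $x$ for large $n$.

*Type 1: $R\ge R_0$.* Here $R_0\ge2$ is chosen below; if $z=0$ there are no such vectors. By (3) and the von Bahr–Esseen inequality,
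$$z\|\bar Ax\|_*^p=(1-R^{-p})\|x\|_*^p,\qquad\mathbb E\|(A-\bar A)x\|_*^p\le2K(z)R^{-p}\|x\|_*^p .$$
Since $z\le e^{-pb}$, outside an event of probability at most $CR^{-p/2}$ we have
$$e^{X_1}\ge e^b(1-R^{-p})^{1/p}-R^{-1/2}.$$
On the exceptional event we use the bound
$$X_1\ge-\log R+\log\frac{\|Ax\|_p}{\|x\|_p}, \tag{13}$$
which always holds. By Lemma 4 and the Cauchy–Schwarz inequality, the contribution of that event to the first two moments of the negative part of $X_1$ tends to zero as $R\to\infty$. We can thus fix $R_0$ so that $\mathbb EX_1\ge b-\varepsilon$ for Type 1.

For $R<R_0$, (13) and Lemma 4 control the negative part of $X_1$ directly. For every $x$ we also have $\mathbb Ee^{pX_1}\le1+2K(z)$, because $\|\bar Ax\|_*\le\|x\|_*$. Hence there is $M$ such that
$$\mathbb E[X_{t+1}^2\mid\mathcal F_t]\le M^2. \tag{14}$$

*Type 2: $R<R_0$ and $\|x\|_2\le\delta\|x\|_p$.* If $p=2$, take $\delta=1/2$, so that there are no such vectors. Otherwise $g(p)\ge b$, and Lemma 6 provides $T_1$ such that, for every $x$,
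$$\mathbb E\|H(T_1)x\|_p^p\ge2R_0^p\,e^{p(b-\varepsilon/2)T_1}\|x\|_p^p .$$
For Type 2, the variance bound in Lemma 6 gives $S_{T_1}\ge(b-\varepsilon/2)T_1$ outside an event of probability at most $C\delta^p$. In view of (14), we can fix $\delta$ so that $\mathbb ES_{T_1}\ge(b-\varepsilon)T_1$.

*Type 3: all other vectors.* These satisfy $\|x\|_*\le(R_0/\delta)\|x\|_2$. Since $b$ is attainable, Lemma 5 applies with $\theta=e^{bT}$ and $\|Bv\|_p=\|H(T)v\|_*$, for infinitely many $T$. So there are $c_2\in(0,1)$ and an infinite set $\mathcal T$ such that, for each $T\in\mathcal T$ and large $n$,
$$\mathbb P\big(S_T\ge(b-\varepsilon)T\big)\ge c_2. \tag{15}$$

*An arbitrary starting vector.* Fix a large $L$. Advance in blocks, of length $1$ from Type 1 and of length $T_1$ from Type 2. Stop at the first block boundary $\sigma$ at which the vector has Type 3 or $\sigma\ge L$. At the block boundaries, $S_t-(b-\varepsilon)t$ is a submartingale. It makes at most $L$ steps, each with bounded conditional variance. Chebyshev's inequality, with (14) for the overshoot past $L$, gives
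$$\mathbb P\big(\sigma\ge L,\ S_L<(b-2\varepsilon)L\big)=O(1/L).$$
On $\{\sigma<L\}$ we apply (15) at time $\sigma$. On this event,
$$|S_T-(S_{\sigma+T}-S_\sigma)|\le\sum_{t=1}^L\big(|X_t|+|X_{T+t}|\big),$$
and the right side exceeds $\varepsilon T$ with probability $O(L/T)$.

Put $Y=\max\{S_L/L,\,S_T/T\}$. Take $L$ large, then $T\in\mathcal T$ much larger, and then $n$ large. We obtain
$$\mathbb P(Y\ge b-2\varepsilon\mid\mathcal F_0)\ge c_2/2\qquad\text{a.s.} \tag{16}$$

*Using stationarity.* The past average $Y'=T^{-1}(X_{1-T}+\dots+X_0)$ is $\mathcal F_0$-measurable and has mean $\mathbb EX_1\le\lambda_2$. By (16) and Jensen's inequality,
$$\frac{c_2}2\,(b-2\varepsilon-\lambda_2)_+^2\le\mathbb E(Y-Y')^2\le\mathbb E\Big(\frac{S_L}L-Y'\Big)^2+\mathbb E\Big(\frac{S_T}T-Y'\Big)^2. \tag{17}$$

The sequence $k\mapsto\lim_n\mathbb EX_0X_k$ is positive definite, and is bounded by (14). By Herglotz's theorem it is the Fourier transform of a finite measure on the circle. The limit in $n$ of each term on the right of (17) is the integral, against this measure, of the squared modulus of a difference of two averages of $e^{ik\vartheta}$. The averages run over intervals of $k$ of length $L$ or $T$.

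As $L,T\to\infty$, all these averages converge boundedly to $\mathbf 1\{\vartheta=0\}$. Hence the right side of (17) tends to zero, and $\lambda_2^\infty\ge b-2\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
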